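# The no-error phase of turbo codes with quadratic permutations.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turbo codes of rate 1/3, built from two copies of a recursive convolutional code and a permutation $P(i)=f_0+f_1i+f_2i^2 \bmod N$, are studied on the Gaussian channel. Let $\nu$ be the least positive integer such that $N$ divides $(2f_2)^\nu$. It is proved that a sequence of such codes with $N\to\infty$ has a no-error phase if and only if $\nu\to\infty$. In that case the error probability per bit after any fixed number of turbo iterations has the same limit as for a uniformly random permutation. The best minimum distance at length $N$ is shown to diverge if and only if the largest exponent in the prime factorization of $N$ diverges.

## 1. Introduction.

A turbo code [1] consists of two convolutional encoders and a permutation, and it owes its performance to the permutation. Montanari and Sourlas [2] wrote it as a model of two coupled spin chains. Using replicas (see also [3]) they found that recursive turbo codes have a no-error phase: at low enough noise, the error probability per bit vanishes as the length grows. This concerns the average over all permutations. With the identity permutation one is back to a convolutional code, which has no such phase.

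In this paper we deform the identity by a quadratic term and ask when the no-error phase appears. Quadratic permutation polynomials were proposed for turbo codes by Sun and Takeshita [4], and they are the permutations of the LTE standard. There are at most $N^3$ of them, so an average over $N!$ permutations says nothing about them. We shall see that a single integer decides the question. Whenever the no-error phase exists, the threshold of turbo decoding is exactly that of a random permutation.

Let us fix the setting. The message $u\in\mathbb F_2^N$ is uniformly distributed. It is encoded at rate 1/3 with two copies of a fixed recursive convolutional code, without termination (Sections 2 and 3). Each bit $c$ of the codeword is sent as $(-1)^c$, and independent Gaussian noise of variance $w^2$ is added. The output divided by $w^2$ is the field $B$ acting on that bit. By gauge symmetry, error probabilities can be computed for the zero message. The fields are then independent Gaussians with mean and variance $1/w^2$, and we set
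$$z=\mathbb E\,e^{-B}=e^{-1/(2w^2)} .$$

We write $P_e$ for the error probability per message bit of the optimal (bitwise MAP) decoder, and $P_e^{(t)}$ for that of the turbo decoder after $t$ iterations. A sequence of codes *has a no-error phase* if $P_e\to0$ for all sufficiently small $w>0$.

A *quadratic permutation* is a bijection of $\mathbb Z_N$, $N\ge2$, of the form
$$P(i)=f_0+f_1i+f_2i^2 .$$
By the criterion of [4] (also in [5, Theorem 2.1]), these are exactly the maps whose coefficients can be chosen so that
$$\gcd(f_1,N)=1,\qquad\text{every prime factor of $N$ divides $f_2$}. \tag{1.1}$$
When $N\equiv2 \bmod 4$, this may require adding $N/2$ to both $f_1$ and $f_2$. The second difference of $P$ is the constant $h=2f_2$, which is nilpotent modulo $N$. We define the *index* of $P$ as
$$\nu=\min\{k\ge1:\ N\mid h^k\}.$$
The identity has index 1. In general $\nu\le e(N)$, where $e(N)$ is the largest exponent in the prime factorization of $N$. In the following statements $Q$ is the standard Gaussian tail function, and $c,C>0$ depend only on the convolutional code.

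**Theorem 1.** *Fix a recursive convolutional code and a sequence of quadratic permutations with $N\to\infty$. The resulting turbo codes have a no-error phase if and only if $\nu\to\infty$. More precisely:*

*(i) If $\nu\to\infty$, then for every $w$ and $t$, $P_e^{(t)}$ converges to the same limit $p_t(w)$ as its average over all permutations. There is $w_0>0$ such that $\lim_{t\to\infty}p_t(w)=0$ for $w<w_0$. For the generating polynomials $g_1=1+x$, $g_2=1$ one can take $w_0^2=1/\ln4$, the value obtained in [2].*

*(ii) For every quadratic permutation and every $w$,*
$$P_e\ \ge\ \Big(\frac1{4\nu^2}-\frac CN\Big)\,Q\Big(\frac{C\nu}{w}\Big).$$

**Theorem 2.** *Fix a recursive convolutional code. Let $d^*(N)$ be the largest minimum distance of the turbo code over all quadratic permutations of $\mathbb Z_N$. Then*
$$c\,\ln e(N)\ \le\ d^*(N)\ \le\ C\,e(N)^2 .$$

For instance, $i+2i^2 \bmod 2^n$ has the turbo decoding threshold of a random permutation, for every recursive code. The threshold is defined as usual, by letting first $N\to\infty$ and then $t\to\infty$. These results are asymptotic, and give no useful numbers at the lengths of the LTE standard.

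Earlier work on quadratic permutations consists mainly of design rules, computer searches and upper bounds on the distance. Linear permutations are known to produce many light codewords [6]. Rosnes [7] proved that the distance is at most $2(2^{r+1}+9)$, for a primitive feedback polynomial of degree $r$, when $P^{-1}$ is also quadratic. He found numerically that inverses of higher degree can do better. Our upper bound has a worse constant but covers every quadratic permutation. We know of no earlier proof that these permutations can give a no-error phase or an unbounded distance.

Several of our tools are standard. The analysis of windowed turbo decoding on a tree is due to Richardson and Urbanke [8], and Bhattacharyya bounds for it appear in [9]. The link between cycles and light codewords was used by Breiling [10], and Vontobel [11] built permutations from graphs of large girth. The idea of obtaining large girth by reducing a free group modulo an integer is due to Margulis [12]. The new step is to determine when a quadratic permutation is locally a tree (Sections 4 and 5).

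We end this section with an elementary bound. Suppose that some codeword of weight at most $d$ has $u_i=1$. Tell the receiver that the transmitted word is one of two which differ by this codeword. Deciding $u_i$ is then a test between two signals at distance at most $2\sqrt d$. Hence, for every decoder,
$$\Pr(\text{bit $i$ is wrong})\ \ge\ Q(\sqrt d/w). \tag{1.2}$$

## 2. Convolutional codes.

A recursive convolutional code is given by coprime polynomials $g_1,g_2\in\mathbb F_2[x]$ with $g_1(0)=g_2(0)=1$ and $\deg g_1\ge1$. Let $r$ be the larger of their degrees. We identify sequences indexed by $0,\dots,N-1$ with polynomials, and write $|\cdot|$ for the Hamming weight. The input $u$, the register sequence $s$ and the parity sequence $v$ are related by
$$u=g_1s,\qquad v=g_2s\pmod{x^N}. \tag{2.1}$$

Let $\omega$ be the least positive integer with $g_1\mid 1+x^\omega$, and let $\mu$ be the weight of $(1+x^\omega)g_2/g_1$. The input $x^k(1+x^\omega)$ then has parity weight at most $\mu$. Here are three examples, the first two taken from [2].

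- (a) $g_1=1+x$, $g_2=1$, with $\omega=1$ and $\mu=1$.
- (b) $g_1=1+x+x^2$, $g_2=1+x^2$, with $\omega=3$ and $\mu=4$.
- (c) The LTE code, $g_1=1+x^2+x^3$, $g_2=1+x+x^3$, with $\omega=7$ and $\mu=6$.

A Bézout identity $\tilde g_1g_1+\tilde g_2g_2=1$ gives $s=\tilde g_1u+\tilde g_2v$. So there is a constant $\kappa$ such that
$$|s|\le\kappa\,(|u|+|v|), \tag{2.2}$$
with or without reduction modulo $x^N$.

A *cluster* is a nonempty finite set $\gamma\subset\mathbb Z$ whose consecutive elements differ by at most $r$. Its *span* is the interval $[\min\gamma,\max\gamma+r]$, which has diameter at most $r|\gamma|$. The sequences $u(\gamma)=g_1\gamma$ and $v(\gamma)=g_2\gamma$ are supported in the span. The first has at least two ones, at $\min\gamma$ and at $\max\gamma+\deg g_1$. The support of any register sequence splits uniquely into clusters with disjoint spans.

Put $d(\gamma)=|u(\gamma)|+|v(\gamma)|$ and
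$$\lambda(z)=\sum_{\gamma:\ u_0(\gamma)=1}z^{\,d(\gamma)-1}.$$
At most $(r+1)\,n\,r^{n-1}$ clusters of size $n$ occur in this sum. Each has $d(\gamma)-1\ge d(\gamma)/2\ge n/(2\kappa)$. Hence $\lambda(z)\to0$ as $z\to0$. For code (a) the clusters are intervals, and
$$\lambda(z)=\frac{2z^2}{1-z},\qquad\text{so that}\qquad \lambda(z)<1\iff w^2<\frac1{\ln4}. \tag{2.3}$$

We turn to decoding. Let fields $y_j$ and $B_j$ act on $u_j$ and $v_j$. For an interval $I\subset[0,N-1]$ containing $k$, and $a\in\{0,1\}$, set
$$\mathcal Z_a=\sum_{s:\ u_k=a}\exp\Big\{-2\sum_{j\in I\setminus\{k\}}y_ju_j-2\sum_{j\in I}B_jv_j\Big\}.$$
The sum runs over the bits $s_j$ with $\min I-r\le j\le\max I$, subject to $s_j=0$ for $j<0$. The *extrinsic field* at $k$ is $\frac12\ln(\mathcal Z_0/\mathcal Z_1)$. We call it $\Phi_k$ when $I$ is the whole chain, and $\Phi_k^L$ when $I$ is the window $[k-L,k+L]\cap[0,N-1]$.

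The derivative of an extrinsic field with respect to $y_j$ is a difference of two conditional means of $u_j$. Therefore
$$|\partial\Phi_k^L/\partial y_j|\le1 . \tag{2.4}$$
Adding the codeword with input $x^k(1+x^\omega)$ exchanges the terms of $\mathcal Z_0$ and $\mathcal Z_1$. For random fields this gives
$$\mathbb E|\Phi_k|\le\max_j\mathbb E|y_j|+\mu\max_j\mathbb E|B_j| . \tag{2.5}$$

**Lemma 1.** *Let $M,\varepsilon>0$, and let $L$ be a multiple of $r$ which is large enough in terms of $M$ and $\varepsilon$. If $\mathbb E|y_j|,\mathbb E|B_j|\le M$ for all $j$, then $\Pr(|\Phi_k-\Phi_k^L|>\varepsilon)\le\varepsilon$ for all $N$ and $k$. No independence is required.*

*Proof.* Use transfer matrices whose states are the last $r$ register bits. For both the chain and the window, $\mathcal Z_a=\langle\alpha^-,M_a\alpha^+\rangle$ with the same nonnegative matrices $M_0,M_1$. On a side where the window reaches the end of the chain, the vectors $\alpha^\pm$ of the two computations coincide. On any other side, they come from two nonzero nonnegative boundary vectors, propagated through the same $n=L/r$ blocks of $r$ positions. The difference $|\Phi_k-\Phi^L_k|$ is at most half the sum, over the two sides, of the Hilbert projective distances between these vectors.

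Across a block, any two states are joined by exactly one path. So the transfer matrix of the block has entries in $[e^{-2Y},e^{2Y}]$, where $Y$ is the sum of $|y_j|+|B_j|$ over the block. Its image has projective diameter at most $8Y$. By Birkhoff's theorem [13], it multiplies projective distances by at most $\tanh 2Y$.

If at least half of the blocks on each side have $Y\le Y_0$, it follows that
$$|\Phi_k-\Phi_k^L|\le8Y_0(\tanh2Y_0)^{n/2-1}.$$
Two applications of Markov's inequality show that this condition fails with probability at most $8rM/Y_0$. Choose first $Y_0$ and then $n$ large. ∎

**Lemma 2.** *Suppose that $\lambda(z)<\infty$ and $[k-L,k+L]\subset[r,N-1]$. Let the fields entering $\Phi_k^L$ be independent, with $\mathbb Ee^{-B_j}=z$ and $\mathbb Ee^{-y_j}\le z\beta$ for some $\beta\le1$. Then*
$$\mathbb E\,e^{-\Phi_k^L}\le\lambda(z)\beta+\eta_L,$$
*where $\eta_L$ depends only on $L$, $z$ and the code, and $\eta_L\to0$ as $L\to\infty$.*

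*Proof.* A configuration with $u_k=1$ has exactly one cluster $\gamma$ with $u_k(\gamma)=1$. Removing it leaves a configuration with $u_k=0$, and the Boltzmann weight factorizes. Thus $\mathcal Z_1\le\mathcal Z_0\sum_\gamma\pi(\gamma)$, where $\pi(\gamma)$ is the weight of $\gamma$ alone. Taking square roots gives $e^{-\Phi_k^L}\le\sum_\gamma\pi(\gamma)^{1/2}$.

If the span of $\gamma$ lies in the window, then $\mathbb E\,\pi(\gamma)^{1/2}\le\beta z^{d(\gamma)-1}$, because $|u(\gamma)|\ge2$. Otherwise at most $4r$ ones of $u(\gamma)$ and $v(\gamma)$ fall outside the window, and $\mathbb E\,\pi(\gamma)^{1/2}\le z^{d(\gamma)-1-4r}$. The terms of this second kind add up to at most $z^{-4r}$ times a tail of the series $\lambda(z)$. ∎

## 3. Turbo codes.

We call the elements of $\mathbb Z_N=\{0,\dots,N-1\}$ *sites*. The first encoder reads the bit $u_i$ at time $i$, and the second reads it at time $P(i)$. (The opposite convention, used in [2], amounts to exchanging the encoders.) The codeword consists of $u$ and the two parity sequences. Each site thus carries three channel fields $B_i^{(0)},B_i^{(1)},B_i^{(2)}$.

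The turbo decoder starts from $\Gamma^{(1)}(0)=\Gamma^{(2)}(0)=0$. The field $\Gamma_i^{(2)}(t+1)$ is the extrinsic field at site $i$ of the first chain, computed with $y=B^{(0)}+\Gamma^{(1)}(t)$ and $B=B^{(1)}$. The field $\Gamma_i^{(1)}(t+1)$ is obtained in the same way from the second chain. After $t$ iterations, bit $i$ is decided from the sign of
$$B_i^{(0)}+\Gamma_i^{(1)}(t)+\Gamma_i^{(2)}(t), \tag{3.1}$$
with ties broken by a fair coin.

The geometry of the code is described by the shifts along the two chains,
$$S(i)=i+1,\qquad T(i)=P^{-1}(P(i)+1).$$
Both are cycles of length $N$. A *word* is an element of the free group on the letters $S,T$, and its length is that of its reduced form. There are at most $5^\ell$ words of length at most $\ell$. Words act on sites, rightmost letter first.

A sequence of permutations with $N\to\infty$ is *locally free* if, for each word $W\ne1$, the fraction of sites fixed by $W$ tends to zero.

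**Proposition 1.** *For each $w$ and $t$, the average of $P_e^{(t)}$ over all permutations has a limit $p_t(w)$ as $N\to\infty$. Along every locally free sequence, $P_e^{(t)}\to p_t(w)$. If $\lambda(z)<1$, then $p_t(w)\le z\lambda(z)^{2t}$.*

*Proof.* Let $\tilde\Gamma$ denote the fields of the decoder which uses windows of radius $L_n$ at iteration $n$. We claim that, given $t$ and $\varepsilon$, one can choose $L_1,\dots,L_t$, all as large as we like and independent of $N$ and $P$, so that
$$\Pr\big(|\Gamma_i^{(m)}(t)-\tilde\Gamma_i^{(m)}(t)|>\varepsilon\big)\le\varepsilon\qquad\text{for all $i$ and $m=1,2$}. \tag{3.2}$$
This is trivial for $t=0$. By (2.5), $\mathbb E|\Gamma_i^{(m)}(t)|\le t(\mu+1)\mathbb E|B|$. To pass from $t$ to $t+1$, choose $L_{t+1}$ by Lemma 1, applied to the true inputs with accuracy $\varepsilon/2$. Then choose $L_1,\dots,L_t$ by induction with accuracy $\varepsilon/(4L_{t+1})$, and use (2.4). This proves (3.2).

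Put $R=L_1+\dots+L_t$. Call a site $i$ *free* if the sites $W(i)$, for words of length at most $R$, are distinct and avoid the first $r$ positions of both chains. Along a locally free sequence the fraction of free sites tends to one.

For a uniform permutation the expected fraction of free sites is $1-O(1/N)$. To see this, reveal one at a time the boundedly many values of $P$ and $P^{-1}$ needed to find the sites $W(i)$. Each is uniform among $N-O(1)$ possibilities. So each has probability $O(1/N)$ of falling within cyclic distance $2R+r$ of $0$ or of a position already met.

Let $i$ be free. By induction, $\tilde\Gamma_i^{(2)}(t)$ is a fixed function of $B_i^{(1)}$ and of the fields at the sites reached from $i$ by words whose first step is $S^{\pm1}$. The same holds for $\tilde\Gamma_i^{(1)}(t)$, with $B_i^{(2)}$ and $T^{\pm1}$. Hence the inputs of every window involved are independent, and so are the three terms of the windowed version of (3.1). The law of their sum does not depend on $N$, $P$ or $i$. Because of the term $B_i^{(0)}$, its density is at most $w/\sqrt{2\pi}$.

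Let $\tilde p$ be the probability that this sum is negative. By (3.2), the true decoder errs at a free site with a probability within $(2+2w)\varepsilon$ of $\tilde p$. All limit points of $P_e^{(t)}$, along locally free sequences or on average, therefore lie within this distance of $\tilde p$. Since $\varepsilon$ is arbitrary, they coincide.

Finally, suppose that $\lambda=\lambda(z)<1$. Take the windows so large that all $\eta_{L_n}\le\eta$, where $0<\eta\le1-\lambda$. Iterating Lemma 2 from $\beta=1$ gives $\mathbb Ee^{-\tilde\Gamma_i^{(m)}(t)}\le\lambda^t+\eta/(1-\lambda)$. By Markov's inequality, $\tilde p\le z\,(\lambda^t+\eta/(1-\lambda))^2$. Let $\eta$ and $\varepsilon$ tend to zero. ∎

For the minimum distance, short words must have no fixed points at all.

**Proposition 2.** *Suppose that no word $W\neq1$ of length at most $\ell$ fixes a site, and that no word of length at most $\ell$ maps the last site of the first chain to the last site of the second. Then the minimum distance exceeds $\ell/(2r\kappa)$.*

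*Proof.* Take a nonzero codeword of weight $d\le\ell/(2r\kappa)$, and split both register sequences into clusters. By (2.2), the diameters of all their spans add up to at most $2r\kappa d\le\ell$.

Form a bipartite multigraph whose vertices are these clusters. Each site with $u_i=1$ is an edge, which joins the two clusters, one in each chain, whose spans contain it. Every vertex has degree at least one. It has degree at least two unless its span contains the last position of its chain. So the graph contains either a cycle, or a path joining two clusters of this last kind, one in each chain.

Two different sites in one span differ by a nonzero power of $S$ or of $T$, with exponent bounded by the diameter of the span. A cycle thus gives a word $W\ne1$ of length at most $\ell$ with a fixed point. A path gives a word of length at most $\ell$ joining the two last sites. Both are excluded. ∎

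## 4. Quadratic permutations.

From now on $P$ is quadratic and satisfies (1.1). For the identity, and for every linear permutation, $S$ and $T$ commute. We show that in general they generate a nilpotent group of class at most $\nu$. The argument is the usual one for groups of formal substitutions [14].

Let $\mathcal A$ be the finite ring of functions $\mathbb Z_N\to\mathbb Z_N$ which are polynomials in $hi$. For $k\ge1$, let $G_k$ be the set of maps
$$i\mapsto i+h^{k-1}\phi(i),\qquad\phi\in\mathcal A .$$
These maps are injective, because $\phi(i)-\phi(j)$ is a multiple of $h(i-j)$ and $h$ is nilpotent. Expanding the polynomial $\phi$ shows that
$$\phi\circ g-\phi\in h^{l}\mathcal A\qquad\text{for }\phi\in\mathcal A,\ g\in G_l . \tag{4.1}$$
So each $G_k$ is closed under composition and, being finite, is a group. Moreover $G_k$ is trivial for $k>\nu$.

If $g\in G_k$ and $g'\in G_l$, then (4.1) gives $gg'-g'g\in h^{k+l-1}\mathcal A$. Composing on the right with $(g'g)^{-1}\in G_1$, we get
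$$[g,g']=gg'g^{-1}g'^{-1}\in G_{k+l}. \tag{4.2}$$

Clearly $S\in G_1$. To see that $T\in G_1$, note that
$$P(i+\delta)-P(i)=(f_1+hi)\delta+f_2\delta^2 .$$
As a function of $\delta\in\mathcal A$, the right-hand side maps $\mathcal A$ into itself. It is injective, since $f_1+hi+f_2(\delta+\delta')$ is a unit plus a nilpotent. It therefore takes the value $1$ at some $\delta\in\mathcal A$, and then $T(i)=i+\delta(i)$.

**Proposition 3.** *At least $N/(4\nu^2)-\omega$ sites $i$ have the property that some codeword of weight at most $4(\mu+1)\nu^2$ has $u_i=1$.*

*Proof.* We may assume that $N>4\omega\nu^2$. In the free group on two letters $U_0,V_0$, define
$$U_{j+1}=[U_j,V_j],\qquad V_{j+1}=[U_j,V_j^{-1}].$$
Two noncommuting elements of a free group generate a free group of rank two, and $U_1,V_1$ do not commute. By induction, $U_j$ and $V_j$ do not commute, so $U_j\ne1$. Take the least $j$ with $2^j>\nu$. Then $U_j$ has length $\ell\le4^j\le4\nu^2$. By (4.2), it acts as the identity when we substitute $U_0=S^\omega$ and $V_0=T^\omega$.

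Consider the multigraph with an edge from each site $i$ to $S^\omega(i)$ and another to $T^\omega(i)$. From every site, $U_j$ traces a closed walk of $\ell$ steps which never backtracks. Exactly $\omega$ edges of each type wrap around the end of their chain. The position after a given number of steps is a bijective function of the starting site. So at least $N-\omega\ell$ of the walks avoid the wrapping edges.

Each such walk contains a simple cycle. The cycle uses both types of edge, because the nonwrapping edges of one type form disjoint paths. Let $u\ne0$ be the indicator of the sites where the type changes. In either chain, $u$ is a sum of inputs $x^k(1+x^\omega)$, one for each edge of the cycle belonging to that chain. Its codeword therefore has weight at most $(\mu+1)\ell$.

Thus each of these walks contains a site with the required property. A site lies on at most $\ell$ walks, so there are at least $N/\ell-\omega$ such sites. ∎

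Together with (1.2), this gives
$$P_e\ge\Big(\frac1{4\nu^2}-\frac\omega N\Big)\,Q\Big(\frac{2\nu\sqrt{\mu+1}}{w}\Big),$$
which is Theorem 1(ii). It also bounds the minimum distance by $4(\mu+1)\nu^2$ when $N>4\omega\nu^2$. Otherwise the distance is at most $3N\le12\omega\nu^2$. Since $\nu\le e(N)$, the upper bound of Theorem 2 follows.

## 5. Algebraic approach.

It remains to show that no relation between $S$ and $T$ survives on a positive fraction of the sites when the index diverges.

Conjugate words have equally many fixed points. The powers $S^a$ and $T^a$ have none for $0<|a|<N$. It is therefore enough to study the cyclically reduced words
$$W=T^{b_m}S^{a_m}\cdots T^{b_1}S^{a_1},\qquad m\ge1,\quad a_k,b_k\neq0 . \tag{5.1}$$

The variable $X(i)=f_1+hi$ satisfies $X(i)^2=f_1^2+2h\,(P(i)-f_0)$. Let $i_k=T^{b_k}S^{a_k}(i_{k-1})$ and $X_k=X(i_k)$. Since $P(i_k)=P(i_{k-1}+a_k)+b_k$, we have
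$$X_k^2=(X_{k-1}+a_kh)^2+2b_kh\pmod N. \tag{5.2}$$

We first examine these equations over $\mathbb C$. White [15] and Cohen [16] proved freeness theorems for groups generated by translations and power maps. The next lemma is of the same kind, and we claim no novelty for freeness in characteristic zero. We need the statement for all complex parameters and all choices of the square roots, so we give a direct proof. It uses the norm argument familiar from the study of iterated quadratic polynomials [17].

Call $Z_0,\dots,Z_m$ a *tower* of length $m$ if they are transcendental elements of a field containing $\mathbb C$ and, for $k=1,\dots,m$,
$$(Z_k-c_k)^2=q_k(Z_{k-1}),\qquad q_k(Z)=(Z-c_k)^2+d_k,$$
where the complex constants satisfy $d_k\ne0$, and $c_k\ne c_{k+1}$ for $k<m$. A tower read backwards is again a tower, with the signs of the $d_k$ changed. Put $K_m=\mathbb C(Z_0,\dots,Z_m)$.

**Lemma 3.** *For every tower of length $m\ge1$:*

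*(A) $K_m$ has degree $2^m$ over $\mathbb C(Z_0)$.*

*(B) If $F\in\mathbb C(Z)$ is nonzero and $F(Z_0)$ is a square in $K_m$, then $F$ or $Fq_1$ is a square in $\mathbb C(Z)$.*

*Proof.* Recall that if $f\in K$ is a square in a quadratic extension $K(\sqrt q)$, then $f$ or $fq$ is a square in $K$. Since $q_1$ has two distinct roots, this settles the case $m=1$.

Assume the lemma for all towers of length at most $m$, and take one of length $m+1$. We claim that
$$F(Z_0)\,q_{m+1}(Z_m)\ \text{ is not a square in $K_m$, for any $F\ne0$}. \tag{5.3}$$
With $F=1$ this gives (A). It also gives (B): by (5.3), if $F(Z_0)$ is a square in $K_{m+1}$, then it is already a square in $K_m$.

Suppose that (5.3) fails. Put $Y=Z_m-c_m$, so that $K_m=K_{m-1}(Y)$ is a quadratic extension and $Y^2=q_m(Z_{m-1})$. Write
$$q_{m+1}(Z_m)=(Y-\rho_+)(Y-\rho_-),\qquad\rho_\pm=c_{m+1}-c_m\pm\sqrt{-d_{m+1}} .$$
Take the norm from $K_m$ to $K_{m-1}$. The norm of $F(Z_0)$ is $F(Z_0)^2$, so $G(Z_{m-1})$ is a square in $K_{m-1}$, where
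$$G=(\rho_+^2-q_m)(\rho_-^2-q_m).$$

Now $\rho_+^2-\rho_-^2=4(c_{m+1}-c_m)\sqrt{-d_{m+1}}\ne0$. So the two factors of $G$ have no common zero, and at most one of them has a double zero. The zeros of $G$ of odd order therefore form a nonempty set, which is symmetric about $c_m$.

If $m=1$, this contradicts the fact that $G(Z_0)$ is a square in $\mathbb C(Z_0)$. If $m\ge2$, apply (B) to the reversed tower $Z_{m-1},\dots,Z_0$. It shows that the zeros of odd order are exactly $c_{m-1}\pm\sqrt{d_{m-1}}$. Their midpoint is $c_{m-1}\ne c_m$, which is again a contradiction. ∎

We now eliminate $X_1,\dots,X_m$ from (5.2). Let $X_0$ and $H$ be indeterminates. Let $\Lambda$ be the quotient of $\mathbb Z[X_0,H][X_1,\dots,X_m]$ by the relations
$$X_k^2=(X_{k-1}+a_kH)^2+2b_kH,\qquad k=1,\dots,m. \tag{5.4}$$
It is a free module of rank $2^m$ over $\mathbb Z[X_0,H]$, with the squarefree monomials in $X_1,\dots,X_m$ as a basis. Define $E_W\in\mathbb Z[X_0,H]$ as the determinant of multiplication by $X_m-X_0$ on $\Lambda$.

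By the Cayley–Hamilton theorem, $X_m-X_0$ divides $E_W$ in $\Lambda$. By (5.2), each starting site defines a ring homomorphism $\Lambda\to\mathbb Z_N$. Hence
$$W(i)=i\quad\Longrightarrow\quad E_W(f_1+hi,\,h)\equiv0\pmod N. \tag{5.5}$$

Next, give $H$ a complex value $\theta\ne0$. Equations (5.4) then define a tower, with
$$c_k=-\theta(a_1+\dots+a_k),\qquad d_k=2b_k\theta,\qquad Z_0=X_0,\qquad Z_k=X_k+c_k .$$
Over $\mathbb C(X_0)$, the specialized algebra has dimension $2^m$ and maps onto $K_m$. By Lemma 3 it is isomorphic to $K_m$, so it is a field. The element $X_m-X_0$ is nonzero, since $1$ and $X_m$ belong to the basis. Therefore
$$E_W(X_0,\theta)\ \text{ is a nonzero polynomial for every complex }\theta\ne0. \tag{5.6}$$
The absence of exceptional values of $\theta$ is what allows us to treat all coefficients $f_1,f_2$ at once.

**Proposition 4.** *Every sequence of quadratic permutations with $\nu\to\infty$ is locally free.*

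*Proof.* Fix a word (5.1) and write $E_W=\sum_{j=0}^{D}E_j(H)X_0^j$. By (5.6), the $E_j$ have no common complex root other than $0$. Their greatest common divisor in $\mathbb Q[H]$ is thus a power $H^J$. Clearing denominators, we find a positive integer $A$ such that $AH^J$ lies in the ideal of $\mathbb Z[H]$ generated by the $E_j$. The numbers $A,J,D$ depend only on $W$.

Suppose that some interval of $L$ sites contains $D+1$ fixed points $j_0<\dots<j_D$ of $W$. Then (5.5) gives $D+1$ linear congruences for $E_0(h),\dots,E_D(h)$. Their matrix is a Vandermonde matrix, with determinant
$$\Delta h^{D'},\qquad D'=\frac{D(D+1)}2,\qquad 1\le\Delta=\prod_{k<l}(j_l-j_k)\le L^{D'} .$$
Multiplying by the adjugate matrix shows that $N$ divides $\Delta h^{D'}E_j(h)$ for every $j$. Hence $N$ divides $A\Delta h^{J+D'}$. Every prime factor of $N$ divides $h$, and occurs in $A\Delta$ with exponent at most $\log_2(A\Delta)$. It follows that
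$$\nu\le1+J+D'+\log_2\big(AL^{D'}\big).$$

Once $\nu$ exceeds this bound, every interval of $L$ sites contains at most $D$ fixed points. The fraction of fixed sites is then at most $D/L+D/N$. Since $N\ge2^\nu\to\infty$ and $L$ is arbitrary, this fraction tends to zero. ∎

**Proposition 5.** *There is an absolute constant $C_0\geq 1$ with the following property. If $\ell\ge1$ and $e(N)\ge C_04^\ell$, then some quadratic permutation of $\mathbb Z_N$ satisfies both hypotheses of Proposition 2.*

*Proof.* Let $W$ be a word (5.1) of length at most $\ell$, so that $m\le\ell/2$. Suppose that $|X_0|,|H|\le\rho$ with $\rho\ge1$. Every complex solution of (5.4) then has
$$|X_k|\le|X_{k-1}|+(|a_k|+2|b_k|)\rho,$$
and so $|X_m-X_0|\le(2\ell+2)\rho$. The eigenvalues of multiplication by $X_m-X_0$ are its values at these solutions. Hence $|E_W|\le((2\ell+2)\rho)^{2^m}$. By Cauchy's estimates, $E_W$ has total degree at most $2^m$, and its coefficients are at most $(2\ell+2)^{2^m}$ in absolute value. Write
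$$E_W=H^{j}\big(F_W(X_0)+H\,G_W(X_0,H)\big),\qquad F_W\ne0,\quad j\le2^m .$$

Let $p$ be a prime which occurs in $N$ with exponent $n=e(N)$. The polynomials $F_W$ have at most $10^\ell$ roots altogether. So there is a positive integer $\xi\le2\cdot10^\ell+2$, prime to $p$, which is a root of none of them. The bounds above give $\log_2|F_W(\xi)|=O(\ell\,2^{\ell/2})$. For a suitable absolute integer $C_1\ge1$ and $k=C_12^\ell$, no $F_W(\xi)$ is divisible by $p^k$.

Take $C_0=2C_1$, so that $n\ge(2^\ell+1)k$. Choose $f_1\equiv\xi \bmod p^n$ and $f_1\equiv1 \bmod N/p^n$. Choose $f_2$ divisible by every prime factor of $N$, and such that $p$ occurs in $h=2f_2$ with exponent exactly $k$. Then (1.1) holds.

For every $i$ we have $f_1+hi\equiv\xi \bmod p^k$. So the exponent of $p$ in $E_W(f_1+hi,h)$ is less than $(j+1)k\le n$. By (5.5), $W$ has no fixed point. Since also $N>\ell$, the first hypothesis holds.

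Changing $f_0$ leaves $T$ unchanged, and can make any site the last one of the second chain. As $N\ge2^n>5^\ell$, we can choose $f_0$ so that the second hypothesis holds too. ∎

We can now conclude. Propositions 1 and 4 give Theorem 1(i), because $\lambda(z)<1$ for small $w$; for code (a) this range is given by (2.3). Since $P_e\le P_e^{(t)}$ for every $t$, there is a no-error phase when $\nu\to\infty$. If $\nu$ stays bounded along a subsequence, Theorem 1(ii) excludes it.

Propositions 2 and 5 give $2r\kappa\,d^*(N)\ge\frac12\log_2e(N)-O(1)$. Together with $d^*(N)\ge1$, this is the lower bound of Theorem 2.

Some special cases follow.

- Let $N=2^n$, and let $2^k$ be the largest power of $2$ dividing $2f_2\neq0$. Then $\nu=\lceil n/k\rceil$, so there is a no-error phase exactly when $k=o(n)$. This includes every fixed polynomial with $f_1$ odd and $f_2$ even and nonzero. Also $d^*(2^n)\ge c\ln n$.
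- Takeshita [18] showed that $(2^k-1)i+2^{k+1}i^2 \bmod 2^{2k-1}$ has the largest possible spread. His measure of nonlinearity, $N/\gcd(2f_2,N)$, diverges along this sequence. Nevertheless $\nu\le2$, and there is no no-error phase for any recursive code.
- If $e(N)$ stays bounded, no choice of coefficients gives a no-error phase or an unbounded distance.

## 6. Discussion.

Among quadratic permutations, the index makes precise the contrast drawn in [2] between permutations near the identity and random ones. When it is bounded, the two shifts generate a nilpotent group of bounded class. A positive fraction of the bits can then be flipped by codewords of bounded weight. When it diverges, the neighbourhood of almost every site is a tree, and the turbo decoder behaves as it does for a random permutation. No sequence of quadratic permutations has a positive turbo decoding threshold different from the random one.

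Proposition 5 also applies to the low-density parity-check codes of [19], in which edge $i$ joins variable $\lfloor i/d_v\rfloor$ to check $\lfloor P(i)/d_c\rfloor$, with fixed degrees $d_v,d_c\ge2$ dividing $N$. A cycle of length $2m$ in this graph gives a fixed point of a word (5.1) of length less than $m(d_v+d_c)$. So the girth, and with it the minimum distance, can be made to diverge when $e(N)\to\infty$. In [19], girth 12 was reached by search, and the growth of the distance was observed but not proved.

Three questions remain open. First, we have not shown that the threshold of optimal decoding equals that of a random permutation, only that it is at least as good as the turbo decoding threshold. Second, the two bounds of Theorem 2 are far apart. For $N=2^n$ we obtain a distance of order at least $\ln\ln N$, while the general upper bound [10] is of order $\ln N$. Third, one would like to treat polynomials of higher degree. This calls for a version of Lemma 3 in which the square root is replaced by the inverse of an arbitrary polynomial.
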